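# Limits of Poincaré error bounds for diffeomorphism-based features with bounded distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poincaré inequalities bound the reconstruction error of a feature map by a gradient-based loss, up to a constant which is hard to control for nonlinear features. We ask whether a dimension-free bound holds when the features are the first $m$ components of a diffeomorphism of $\mathbb R^d$ with bi-Lipschitz distortion at most $K$. Let $K>2$ and let $d/m$ be large. We show that any diffeomorphism with normalized second moments can be composed with a map of distortion at most $K$ which leaves the input space loss unchanged outside an event of probability $\varepsilon=me^{-c(K)d/m}$. Yet the new features explain only $O(\varepsilon^{1/3})$ of the variance of any model satisfying a mild regularity condition. The value 2 is sharp: for a standard Gaussian input, a linear model and one feature, a dimension-free bound holds if and only if $K<2$, and the best constant for the normalized feature space loss is asymptotic to $4/(2-K)^2$. With two features, or with nonlinear Lipschitz models, the bound fails exponentially for every $K>1$. The main tool is an almost isometry which sends all but an exponentially small part of a given distribution, with normalized second moment, into an exponentially thin slab.

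**Keywords:** nonlinear feature learning, Poincaré inequality, lower bounds, bi-Lipschitz maps, curse of dimensionality.

## 1 Introduction

A surrogate for an expensive model $u$ with many inputs is often sought in the form $f\circ g$, where the feature map $g$ has few components. When gradients of $u$ are available, $g$ can be chosen before $f$, by making $u$ vary little along the level sets of $g$. For linear features and standard Gaussian inputs, the resulting loss bounds the reconstruction error with constant one in every dimension (Constantine et al., 2014; Zahm et al., 2020). For other inputs the constant can be unbounded even with linear features (Parente et al., 2020).

Bigoni et al. (2022) extended the bound to nonlinear features. Their constant is the largest Poincaré constant of a level set, and it is infinite when a level set is disconnected. Verdière et al. (2025), building on (Zhang et al., 2019), remove this obstruction by taking for $g$ the first $m$ components of a diffeomorphism. They prove that zero loss then implies zero error, and they leave the control of the constant open. The question is raised again in (Nouy and Pasco, 2025) and (Pasco and Nouy, 2026, Appendix A.2). A natural hope is that good conditioning of the diffeomorphism suffices. Its level sets are then uniformly bi-Lipschitz to affine subspaces, and conditioning is already a standard concern for invertible networks (Koehler et al., 2021; Lee et al., 2021).

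We determine how far this hope is justified. Our first result is that, in high dimension, a distortion slightly above 2 is enough to make given features uninformative while leaving their loss almost unchanged. This requires only moment and regularity assumptions. Our second result is that 2 is the exact threshold for a Gaussian input, a linear model and one feature. Below it we prove a dimension-free bound whose constant is asymptotically optimal as the distortion approaches 2. This bound extends neither to two features nor to all Lipschitz models, even for almost isometries. In our counterexamples the error is of order one, so they also exclude dimension-free bounds which are nonlinear in the loss. We are not aware of earlier lower bounds of this kind for features of bounded distortion.

The constructions use several classical ideas. Rotations are localized by the logarithmic twists of John (1961). The repeated encoding of a residual at finer and finer scales is inspired by the feedback code of Schalkwijk and Kailath (1966). We also use a variant of the 4-adic martingale of Kahane (1969), extended to the plane by averaging in the manner of Beurling and Ahlfors (1956). That additional Gaussian coordinates can improve conditioning was shown, for strongly log-concave targets with bounded Hessian, by Lee et al. (2021).

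Section 2 sets up the problem. Section 3 states the general lower bound and Section 4 the threshold. Section 5 describes the two maps from which the examples are built. The proofs are in the appendices.

## 2 Problem statement and methodology

Let $\mathbf X$ be a random vector in an open set $\mathcal X\subseteq\mathbb R^d$ and let $u\in\mathcal C^1(\mathcal X;\mathbb R)$. Given $1\le m<d$ and a $\mathcal C^1$-diffeomorphism $\varphi:\mathcal X\to\mathbb R^d$, the feature map of $\varphi$ is $g=(\varphi_1,\dots,\varphi_m)$. Its reconstruction error is
$$\mathcal E(g)=\min_{f\text{ measurable}}\mathbb E[(u(\mathbf X)-f\circ g(\mathbf X))^2]=\mathbb E[\operatorname{Var}(u(\mathbf X)\mid g(\mathbf X))].$$
The largest possible value, $\operatorname{Var}(u(\mathbf X))$, means that $g$ does no better than a constant. The input space and feature space losses of (Verdière et al., 2025) are
$$\mathcal J^{\rm IS}_m(g)=\mathbb E[j^{\rm IS}(\mathbf X)^2],\qquad j^{\rm IS}=\|\Pi_{\ker\nabla g}\nabla u\|,$$
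$$\mathcal J^{\rm FS}_m(\varphi)=\mathbb E[j^{\rm FS}(\mathbf X)^2],\qquad j^{\rm FS}=\|(\nabla\varphi^{-\top}\nabla u)_\perp\|.$$
Here $\Pi$ denotes an orthogonal projector and $v_\perp=(v_{m+1},\dots,v_d)$. Norms are Euclidean or operator norms. Propositions 2 and 4 of that paper bound $\mathcal E(g)$ by either loss times a supremum of conditional Poincaré constants.

**Definition 1 (Bounded distortion)** *For $K\ge1$, let $\mathcal D_K$ be the set of $\mathcal C^1$-diffeomorphisms $\varphi$ of $\mathbb R^d$ such that*
$$\|x-x'\|\le\|\varphi(x)-\varphi(x')\|\le K\|x-x'\|\qquad\text{for all }x,x'.$$
*Equivalently, the singular values of $\nabla\varphi$ lie in $[1,K]$ everywhere.*

Any diffeomorphism of $\mathbb R^d$ with $\operatorname{Lip}(\varphi)\operatorname{Lip}(\varphi^{-1})\le K$ has a scalar multiple in $\mathcal D_K$. This normalization fixes the scale of $\mathcal J_m^{\rm FS}$ and changes neither $\mathcal E$ nor $\mathcal J_m^{\rm IS}$. The quantities $j^{\rm IS}$ and $j^{\rm FS}$ are the maxima of $\langle\nabla u,v\rangle$ over $v\in\ker\nabla g$, subject to $\|v\|\le1$ and to $\|\nabla\varphi\,v\|\le1$ respectively. Hence
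$$j^{\rm FS}\le j^{\rm IS}\le Kj^{\rm FS}\qquad\text{for }\varphi\in\mathcal D_K,\tag{1}$$
which is the pointwise form of their Proposition 6.

We ask whether a small loss forces a small error, uniformly in $d$ and in $\varphi\in\mathcal D_K$. Our counterexamples replace a feature $g_i$ by $\Lambda\circ g_i$, where $\Lambda$ is periodic with slopes $\pm1$. This keeps the direction of the gradient and destroys information, but the result is not a component of a diffeomorphism. We show that it can agree with one outside an exponentially unlikely set.

## 3 Uninformative features with unchanged loss

To quantify the loss of information we need some regularity of the original features.

**Definition 2** *Let $\bar u=u-\mathbb E[u(\mathbf X)]$. The pair $(u,g)$ is $B$-regular if $\mathbb E[\bar u(\mathbf X)^4]\le B^4$ and the signed measure $A\mapsto\mathbb E[\bar u(\mathbf X)\mathbf 1_{g(\mathbf X)\in A}]$ has a density $\varrho\in W^{1,1}(\mathbb R^m)$ with $\|\partial_i\varrho\|_{L^1}\le B$ for all $i$.*

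For example, suppose that $\varphi(\mathbf X)\sim\mathcal N(0,I_d)$ and that $u\circ\varphi^{-1}$ is $L$-Lipschitz. Then $\varrho$ is the Gaussian density times a centered $L$-Lipschitz function. The Gaussian Poincaré inequality
$$\operatorname{Var}(h(\mathbf G))\le\mathbb E[\|\nabla h(\mathbf G)\|^2],\qquad\mathbf G\sim\mathcal N(0,I),\tag{2}$$
gives $\|\partial_i\varrho\|_{L^1}\le2L$ and $\mathbb E[\bar u(\mathbf X)^4]\le5L^4$. Thus $B=2L$ works in every dimension.

The proof of the next result is in Appendix A.

**Theorem 3** *For every $K>2$ there is $c>0$ with the following property. Let $d\ge m/c$ and $\varepsilon=me^{-cd/m}$. Let $\varphi:\mathcal X\to\mathbb R^d$ be any $\mathcal C^1$-diffeomorphism with $\mathbb E[\varphi_i(\mathbf X)^2]\le1$ for all $i$, and let $g$ be its feature map. There is a smooth $\Theta\in\mathcal D_K$, not depending on $u$, such that the feature map $\tilde g$ of $\Theta\circ\varphi$ satisfies:*

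*(i) $\ker\nabla\tilde g(\mathbf X)=\ker\nabla g(\mathbf X)$ with probability at least $1-\varepsilon$. In particular, whenever $\|\nabla u\|\le L$,*
$$|\mathcal J_m^{\rm IS}(\tilde g)-\mathcal J_m^{\rm IS}(g)|\le L^2\varepsilon.$$

*(ii) Whenever $(u,g)$ is $B$-regular,*
$$\mathcal E(\tilde g)\ge\operatorname{Var}(u(\mathbf X))-3B^2\varepsilon^{1/3}.$$

The theorem applies in particular when $g$ is exact, that is, when $\mathcal E(g)=0$. With probability at least $1-n_{\rm train}\varepsilon$, a training set of $n_{\rm train}$ copies of $\mathbf X$ gives exactly the same empirical input space loss to $g$ and to $\tilde g$.

**Remark 4** *With the dimension augmentation of (Verdière et al., 2025, Section 4), the theorem applies to $(\mathbf X,\boldsymbol\Xi)$, with $d+k$ in place of $d$. Adding $k$ noise variables therefore makes $\varepsilon$ smaller. Averaging the optimal predictor over $\boldsymbol\Xi$ does not repair $\tilde g$: by (ii) and Jensen's inequality, the average has variance at most $3B^2\varepsilon^{1/3}$.*

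## 4 A sharp threshold for dimension-free error bounds

In this section $\mathbf X\sim\mathcal N(0,I_d)$. Table 1 summarizes the results.

| | $1<K<2$ | $K=2$ | $K>2$ |
|---|---|---|---|
| $m=1$, $u(x)=x_1$ | holds | fails | fails exponentially |
| $m=1$, all 1-Lipschitz $u$ | fails exponentially | fails exponentially | fails exponentially |
| $2\le m\le d/2$, $u(x)=x_1$ | fails exponentially | fails exponentially | fails exponentially |

Table 1: Validity of a dimension-free error bound on $\mathcal D_K$. Exponential failure means an error bounded away from zero with both losses at most $e^{-c(K)d}$.

### 4.1 One feature and a linear model

Let $u(x)=x_1$ and $m=1$. Denote by $\mathbb C(K)\in[0,\infty]$ the smallest constant such that
$$\mathcal E(g)\le\mathbb C(K)\,\mathcal J^{\rm FS}_1(\varphi)\qquad\text{for all }d\ge2\text{ and all }\varphi\in\mathcal D_K.$$
By (1), using $\mathcal J_1^{\rm IS}$ instead changes this constant by a factor of at most $K^2$.

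To see why the value 2 appears, let $A$ be a matrix with singular values in $[1,K]$. Since $|\sigma-K/\sigma|\le K-1$ on $[1,K]$, the singular value decomposition gives $\|A-KA^{-\top}\|\le K-1$. Taking $A=\nabla\varphi$ and applying this to $\nabla u=e_1$ yields
$$\|\partial_1\varphi_\perp\|\le K-1+Kj^{\rm FS}.\tag{3}$$
If $K<2$ and the loss is small, the discarded components move at speed less than one as $x_1$ varies. Because $\varphi$ does not contract distances, the feature must then keep track of $x_1$. The next result, proved in Appendix B, shows that (3) captures the obstruction exactly.

**Theorem 5** *Let $\mathbf X\sim\mathcal N(0,I_d)$, $u(x)=x_1$ and $m=1$.*

*(i) For $1<K<2$,*
$$\frac K{2-K}\le\sqrt{\mathbb C(K)}\le\frac K{2-K}+12.$$

*(ii) There is a sequence of smooth maps in $\mathcal D_2$, in increasing dimensions, along which both losses tend to $0$ and $\mathcal E(g)$ tends to $1$. Hence $\mathbb C(2)=\infty$.*

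*(iii) For $K>2$ there is $c>0$ such that, for every $d\ge1/c$, some smooth $\varphi\in\mathcal D_K$ satisfies*
$$\mathcal J^{\rm FS}_1(\varphi)\le\mathcal J_1^{\rm IS}(g)\le e^{-cd}\qquad\text{and}\qquad\mathcal E(g)\ge1-e^{-cd}.$$

By (i), Theorem 3 is false for every $K<2$.

**Remark 6** *In (iii), most level sets have an exponentially large Poincaré constant, so discarding rare level sets does not help. Let $\tau=e^{-cd/4}$. The event $A=\{\mathbb E[\mathbf X_1^2|g]\le\tau^2\}$ satisfies $\frac34\mathbb P(A)\le\mathbb P(|\mathbf X_1|\le2\tau)$, so $\mathbb P(A)\le3\tau$. By Markov's inequality, $\mathbb E[\mathbf X_1|g]^2\le\tau^2/2$ and $\mathbb E[(j^{\rm IS})^2|g]\le\tau^3$ outside an event of probability $3\tau$. Testing with $u$, the Poincaré constant of $\mathbf X$ given $g(\mathbf X)$ is at least $1/(2\tau)$ with probability at least $1-6\tau$.*

### 4.2 Several features or nonlinear models

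Both restrictions in Theorem 5(i) are necessary, however close $K$ is to one. Appendix C contains the proof.

**Proposition 7** *Let $\mathbf X\sim\mathcal N(0,I_d)$ and $K>1$. There is $c=c(K)>0$ such that, for every $d\ge1/c$, some smooth $\varphi\in\mathcal D_K$ satisfies*
$$\mathcal J^{\rm FS}_m(\varphi)\le\mathcal J_m^{\rm IS}(g)\le e^{-cd}\qquad\text{and}\qquad\mathcal E(g)\ge c$$
*in each of the following cases:*

*(i) $m=1$ and $u$ is a suitable smooth 1-Lipschitz function depending on $d$ and $K$;*

*(ii) $2\le m\le d/2$ and $u(x)=x_1$.*

### 4.3 Optimality of the exponential rate

A comparison of densities, carried out in Appendix D, shows that the loss cannot be much smaller in these examples. We have not optimized the exponents.

**Proposition 8** *Let $\mathbf X\sim\mathcal N(0,I_d)$, let $u$ be $\mathcal C^1$ and 1-Lipschitz, and let $\varphi\in\mathcal D_K$. With a constant $C_K$ depending only on $K$,*
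$$\mathcal E(g)\le C_K\,K^{3d}\,\mathcal J_m^{\rm FS}(\varphi)^{1/(4K^2)}.$$

An error bounded away from zero thus forces a loss of at least $e^{-O(d)}$. For fixed $K$, the smallest loss compatible with the errors in Theorem 5(iii) and Proposition 7 is therefore $e^{-\Theta(d)}$.

## 5 Construction of the diffeomorphisms

The first building block makes one coordinate almost zero. For a standard Gaussian vector, a linear map in $\mathcal D_K$ leaves every coordinate with variance at least one. Nonlinear almost isometries behave very differently.

**Proposition 9 (Flattening)** *For every $K>1$ there is $c>0$ with the following property. For every $n\ge1/c$ and every random vector $\mathbf Y$ in $\mathbb R^n$ with $\mathbb E[\mathbf Y_1^2]\le1$, there is a smooth diffeomorphism $\psi\in\mathcal D_K$ of $\mathbb R^n$ such that*
$$\mathbb P(|\psi_1(\mathbf Y)|\ge e^{-cn})\le e^{-cn}.$$

The proof, in Appendix E, uses a random field $F$ whose gradient has norm close to one while its values are of order $n^{-1/2}$. A quarter turn exchanges the first coordinate with the value of $F$ at the other coordinates. We repeat this at a number of scales proportional to $n$. The leading strains of the successive steps are martingale differences, which keeps the total distortion small at typical points. A stopping rule keeps it small at all points.

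The second building block folds a thin strip of the plane.

**Proposition 10 (Folding)** *Let $1<D\le2$, $a=\sqrt{2D-2}$ and $0<\delta<1$. There are constants $C,\kappa>0$ and a 1-periodic Lipschitz function $\Lambda$ such that, for every $0<r<1$, there exist:*

*(i) a 1-periodic open set $I_r\subset\mathbb R$ with $|[0,1]\setminus I_r|\le Cr^\kappa$, on which $\Lambda$ is locally affine with slope $\pm1$;*

*(ii) a smooth diffeomorphism $\Phi$ of $\mathbb R^2$, whose Jacobian has singular values in $[1-\delta,D+\delta]$, such that*
$$\Phi(x,w)=\big(a\Lambda(x)-(2-D)w,\ \ x+a\Lambda'(x)w\big)\qquad\text{on }I_r\times(-r,r).$$

The proof is in Appendix F. At $D=2$ the first component no longer depends on $w$, so the loss cannot detect the fold.

## 6 Conclusion

Bounded distortion does not in general turn the Poincaré losses into dimension-free error certificates. For Gaussian inputs, a linear model and one feature, it does so exactly below distortion 2. With two features, or over all Lipschitz models, it fails at every distortion above 1.

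These are worst-case statements. The constants $c$ are very small and the maps oscillate at exponentially fine scales. We do not claim that small coupling flows represent them or that training finds them. The lower bounds also do not cover the feature space loss with a Kullback–Leibler penalty. They show that a general guarantee must use information beyond conditioning, such as that penalty or bounds on higher derivatives. The exact value of $\mathbb C(K)$ and the rate of failure at $K=2$ remain open.

## Appendix A. Proof of Theorem 3

**Construction.** We treat any $D\in(1,2]$ with $D<K$, since Appendix B needs this generality. Choose $\delta\in(0,1)$ with $\lambda(1+\delta)(D+\delta)\le K$, where $\lambda=1/(1-\delta)$. Let $\mathbf Z=\varphi(\mathbf X)$ and $n=\lfloor d/m\rfloor-1$.

Select $m$ disjoint blocks of $n$ coordinates among the last $d-m$. Apply to each block the map of $\mathcal D_{1+\delta}$ which Proposition 9 provides for the corresponding block of $\mathbf Z$. Call $w_i$ the first output of block $i$. With $c_0$ the constant of that proposition and $r=e^{-c_0n/2}$, we have $\mathbb P(|w_i(\mathbf Z)|\ge r^2)\le r^2$.

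Take $\Lambda$, $I_r$ and $\Phi$ from Proposition 10. By averaging over $\tau\in[0,1]$, we find $\tau$ such that
$$\sum_{i\le m}\mathbb P(\mathbf Z_i/r+\tau\notin I_r)\le mCr^\kappa.$$
Replace each pair $(z_i,w_i)$ by $r\Phi(z_i/r+\tau,w_i/r)$, and then multiply all $d$ coordinates by $\lambda$. The composite map $\Theta$ is smooth and belongs to $\mathcal D_K$. On the open set
$$U=\{z:\ z_i/r+\tau\in I_r\text{ and }|w_i(z)|<r^2\text{ for all }i\le m\}$$
we have
$$\Theta_i(z)=\lambda\big(ar\Lambda(z_i/r+\tau)-(2-D)w_i(z)\big),\qquad i\le m.\tag{4}$$
Moreover $\mathbb P(\mathbf Z\notin U)\le m(r^2+Cr^\kappa)$. If $c$ is small enough and $d\ge m/c$, then $n\ge1/c_0$, $mr\le\varepsilon$ and $\mathbb P(\mathbf Z\notin U)\le\varepsilon$.

**Part (i).** Take $D=2$. By (4), $\nabla\Theta_i=\pm\lambda\sqrt2\,e_i$ on $U$ for $i\le m$. The two kernels therefore agree when $\mathbf Z\in U$. Elsewhere both integrands lie in $[0,L^2]$.

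**Part (ii).** We may assume $\varepsilon\le1$, since $\operatorname{Var}(u(\mathbf X))\le B^2$. Let $\phi=\mathbb E[\bar u(\mathbf X)|\tilde g(\mathbf X)]$, so that $\operatorname{Var}(u(\mathbf X))-\mathcal E(\tilde g)=\mathbb E[\phi^2]$.

By (4), on the event $\mathbf Z\in U$ we have $\operatorname{sign}\phi=\beta(g(\mathbf X))$, where $\beta:\mathbb R^m\to[-1,1]$ is measurable and $r$-periodic in each variable. Since $\int\varrho=0$, the average of $\int\varrho(z-h)\beta(z)\,dz$ over $h\in[0,r]^m$ vanishes. Therefore
$$\Big|\int\varrho\beta\Big|\le\sup_{h\in[0,r]^m}\|\varrho-\varrho(\cdot-h)\|_{L^1}\le mrB.\tag{5}$$
It follows that
$$\mathbb E|\phi|=\mathbb E[\bar u(\mathbf X)\operatorname{sign}\phi]\le mrB+2\,\mathbb E[|\bar u(\mathbf X)|\mathbf 1_{\mathbf Z\notin U}]\le3B\sqrt\varepsilon.$$
The inequalities of Hölder and Jensen give $\mathbb E[\phi^2]\le(\mathbb E|\phi|)^{2/3}\,\mathbb E[\phi^4]^{1/3}\le3B^2\varepsilon^{1/3}$. ∎

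## Appendix B. Proof of Theorem 5

**Upper bound in (i).** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, $J=\mathcal J_1^{\rm FS}(\varphi)$ and $\mathcal E=\mathcal E(g)$. With $\mathbf Y\sim\mathcal N(0,I_{d-1})$, define
$$\bar g(t)=\mathbb E[g(t,\mathbf Y)],\qquad V(t)=\operatorname{Var}(g(t,\mathbf Y)),\qquad I(t)=\int_0^t\mathbb E[j^{\rm FS}(s,\mathbf Y)^2]^{1/2}ds.$$
Both $j^{\rm IS}$ and $\|\nabla_yg\|/\|\nabla g\|$ equal the sine of the angle between $e_1$ and $\nabla g$. Hence $\|\nabla_yg\|\le K^2j^{\rm FS}$ by (1). Applying (2) in $y$ and in $t$ gives
$$\mathbb E[V(\mathbf X_1)]\le K^4J,\qquad\operatorname{Var}(I(\mathbf X_1))\le J.\tag{6}$$

We start from $|t-t'|^2\le\|\varphi(t,y)-\varphi(t',y)\|^2$ and bound the increment of $\varphi_\perp$ by integrating (3). Averaging over $y$ and using Minkowski's inequality, we get for all $t,t'$
$$|t-t'|^2\le|\bar g(t)-\bar g(t')|^2+2V(t)+2V(t')+\big((K-1)|t-t'|+K|I(t)-I(t')|\big)^2.\tag{7}$$

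Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $g(\mathbf X)$. For every square-integrable $h$,
$$\mathbb E[(h(\mathbf X_1)-h(\mathbf X_1'))^2]=2\,\mathbb E[\operatorname{Var}(h(\mathbf X_1)|g(\mathbf X))].$$
This equals $2\mathcal E$ for $h(t)=t$, and it is at most $2J$ for $h=I$. For $h=\bar g$ it is at most $2\mathbb E[(\bar g(\mathbf X_1)-g(\mathbf X))^2]=2\mathbb E[V(\mathbf X_1)]$. Evaluating (7) at $(\mathbf X_1,\mathbf X_1')$, taking expectations and using (6), we obtain
$$\mathcal E\le3K^4J+\big((K-1)\sqrt{\mathcal E}+K\sqrt J\big)^2.$$
If $J=0$, this forces $\mathcal E=0$. Otherwise, factoring the difference of squares gives
$$\Big(\sqrt{\mathcal E}-\frac K{2-K}\sqrt J\Big)\,K(2-K)\big(\sqrt{\mathcal E}+\sqrt J\big)\le3K^4J.$$
If the first factor is positive, then $(2-K)(\sqrt{\mathcal E}+\sqrt J)\ge2\sqrt J$. The first factor is therefore at most $\frac32K^3\sqrt J\le12\sqrt J$.

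**Lower bound in (i), and (ii).** Let $1<D<K\le2$. Take the map $\Theta$ of Appendix A with $m=1$ and $\mathbf Z=\mathbf X$.

The function $u\circ\Theta^{-1}$ depends only on the two outputs of the planar map. On $U$, the first row of $(\nabla\Phi)^{-1}$ is $(\pm a,\,2-D)/D$. So $j^{\rm FS}=(2-D)/(\lambda D)$ on $U$, while $j^{\rm FS}\le1$ everywhere. Hence
$$\mathcal J_1^{\rm FS}(\Theta)\le\Big(\frac{2-D}D\Big)^2+\varepsilon.$$

By (4), on $U$ the feature $\Theta_1$ is a function of $(x_1,w_1)$ which is $r$-periodic in $x_1$. Since $w_1(\mathbf X)$ is independent of $\mathbf X_1$, estimate (5) applies conditionally on $w_1$, with $B=2$. The rest of that argument is unchanged and gives $\mathcal E(\Theta_1)\ge1-12\varepsilon^{1/3}$. Letting $d\to\infty$ and then $D\uparrow K$ proves the lower bound in (i). Together with (1), it also proves (ii).

**Part (iii).** Apply Theorem 3 with $\varphi=\mathrm{id}$, $L=1$ and $B=2$, and decrease $c$. ∎

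## Appendix C. Proof of Proposition 7

Choose $\beta\in(0,1/10)$ with $(1+\beta)(1+3\beta)/(1-3\beta)\le K$. Apply Proposition 9, with distortion $1+\beta$, to the last $n=\lfloor d/2\rfloor$ coordinates. Its first output $w$ satisfies $\mathbb P(|w|\ge r)\le r$ with $r=e^{-c_0n}$.

Let $\nu$ be a smooth, even, 1-Lipschitz function with $\nu(t)=|t|$ for $|t|\ge r$. Put
$$h=w+\nu(\beta x_2),\qquad s=\beta x_2+\tfrac12\big(\nu(\beta x_2+w)-\nu(\beta x_2-w)\big).$$
Then $h$ is even in $x_2$, while $s$ is odd in $x_2$ and 2-Lipschitz in $x$. On the open set $U=\{|w|<r,\ |\beta x_2|>2r\}$ we have
$$s=\operatorname{sign}(x_2)\,h,\tag{8}$$
and $\mathbb P(\mathbf X\notin U)\le r+2r/\beta$. For large $d$, the event $\{\mathbf X\in U,\ 1\le|\mathbf X_2|\le2\}$ has probability at least $1/4$, and $\beta/2\le|s|\le3\beta$ on it.

The map $(x_1,x_2,w)\mapsto(x_1+\beta s,\,x_2,\,h)$ differs from the identity by a $3\beta$-Lipschitz map, so it is a diffeomorphism. Composing it with the flattening, permuting the outputs and rescaling gives an element of $\mathcal D_K$. Up to a scalar factor, we can thus realize either of the feature maps below.

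**Case (i).** Take $g=h$ and $u=s/2$. By (8), $j^{\rm IS}=0$ on $U$, so $\mathcal J_1^{\rm IS}(g)\le\mathbb P(\mathbf X\notin U)$. By symmetry in $x_2$, $\mathbb E[u|g]=0$. Hence $\mathcal E(g)=\mathbb E[u^2]\ge\beta^2/64$.

**Case (ii).** Take $g=(x_1+\beta s,\,h,\,x_3,\dots,x_m)$. On $U$ we have $x_1=g_1-\beta\operatorname{sign}(x_2)g_2$, so again $\mathcal J_m^{\rm IS}(g)\le\mathbb P(\mathbf X\notin U)$.

Condition on $(|\mathbf X_2|,\mathbf X_3,\dots,\mathbf X_d)$. This fixes $g_2,\dots,g_m$ and $\tau=\beta|s|$, and leaves $g_1=\mathbf X_1+\varsigma\tau$, where $\varsigma$ is a uniform sign independent of $\mathbf X_1$. Extra conditioning can only decrease the error, so $\mathcal E(g)\ge\mathbb E[M(\beta|s|)]$, where
$$M(\tau)=\mathbb E[\operatorname{Var}(\mathbf X_1|\mathbf X_1+\varsigma\tau)]=\tau^2\,\mathbb E[\cosh^{-2}(\tau\mathbf X_1+\tau^2)].$$
This function is continuous and positive for $\tau>0$. Thus $\mathcal E(g)\ge\frac14\min_{[\beta^2/2,\,3\beta^2]}M>0$. Taking $c$ small enough completes both cases. ∎

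## Appendix D. Proof of Proposition 8

Translating the output, we may assume $\varphi(0)=0$. Let $\gamma$ be the standard Gaussian density and $\mu$ the density of $\varphi(\mathbf X)$. The change of variables formula gives
$$K^{-d}\gamma(z)\le\mu(z)\le\gamma(z/K).$$
The function $v=u\circ\varphi^{-1}$ is 1-Lipschitz. Let $R$ be $v$ minus its Gaussian average over $z_\perp$, and let $J=\mathcal J_m^{\rm FS}(\varphi)=\int\|\nabla_\perp v\|^2\mu$. By (2), $\int R^2\gamma\le K^dJ$.

A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. So the Gaussian moments of $R$ are bounded independently of $d$. With $p=2K^2$, the Cauchy–Schwarz inequality gives
$$\int|R|^{2p}\gamma\le\Big(\int R^2\gamma\Big)^{1/2}\Big(\int|R|^{4p-2}\gamma\Big)^{1/2}\le C_K(K^dJ)^{1/2}.$$
With $p'=p/(p-1)$, a Gaussian integral gives
$$\int\big(\gamma(z/K)/\gamma(z)\big)^{p'}\gamma(z)\,dz=(2K^2-1)^{d/2}\le K^{2d}.$$
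By Hölder's inequality, $\mathcal E(g)\le\int R^2\gamma(z/K)\,dz\le C_KK^{2d}(K^dJ)^{1/(4K^2)}$. ∎

## Appendix E. Proof of Proposition 9

We work in $\mathbb R^{1+n}$, with points $p=(t,y)\in\mathbb R\times\mathbb R^n$. The shift of dimension only affects $c$. Fix $\delta\in(0,1/10)$ with $(1+4\delta)/(1-3\delta)\le K$.

In this appendix, $C$, $C_0$, $C_1$ and the constants in $O(\cdot)$ are universal. Three small parameters $\rho$, $\theta$, $\eta$ are chosen in this order, and depend only on $\delta$.

### E.1 The random field

Let $F$ be the smooth, centered, stationary Gaussian field on $\mathbb R^n$ with covariance $n^{-1}e^{-\|y-y'\|^2/2}$. Put $\Gamma=\nabla^2F(0)+F(0)I_n$. Differentiating the covariance shows that $F(0)$, $\nabla F(0)$ and $\Gamma$ are independent, with
$$F(0)\sim\mathcal N(0,1/n),\qquad\nabla F(0)\sim\mathcal N(0,I_n/n),\qquad\operatorname{Var}(b^\top\Gamma b)=2\|b\|^4/n.\tag{9}$$
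We also need a universal $C_0$ such that
$$\mathbb P\Big(\max_{1\le l\le3}\ \sup_{\|y\|\le1}\|\nabla^lF(y)\|>C_0\Big)\le e^{-n}.\tag{10}$$

To prove (10), note that for $l\le4$ and $\|v_i\|\le1$, the variance of $\nabla^lF(y)[v_1,\dots,v_l]$ is $n^{-1}\mathbb E\prod_i\langle\mathbf G,v_i\rangle^2\le105/n$, where $\mathbf G\sim\mathcal N(0,I_n)$. For $l\le3$, view this quantity as a process indexed by $(y,v_1,\dots,v_l)$ in a product of unit balls. Its $L^2$ increments are at most $Cn^{-1/2}$ times the Euclidean distance between the indices.

We use two standard results (Adler and Taylor, 2007, Chapter 2). By the Sudakov–Fernique inequality, a centered Gaussian process with smaller $L^2$ increments has a smaller expected supremum. Comparison with a linear process bounds ours by $C$. By the Borell–TIS inequality, the supremum exceeds its mean by $s$ with probability at most $e^{-s^2/(2\sigma^2)}$, where $\sigma^2\le105/n$ is the largest variance. This gives (10).

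### E.2 One step

For a smooth function $F$, call $p=(t,y)$ *admissible* if
$$|t|\le\eta,\qquad|F(y)|\le\eta,\qquad\big|\|\nabla F(y)\|-1\big|\le\eta,\tag{11}$$
and if $\|\nabla^lF\|\le C_0$ on the unit ball around $y$ for $l=1,2,3$. Consider the vector field
$$W(t,y)=(-F(y),\ t\nabla F(y)),\qquad\nabla W=\begin{pmatrix}0&-\nabla F^\top\\ \nabla F&t\nabla^2F\end{pmatrix}.$$
The symmetric part of $\nabla W$ is $\operatorname{sym}\nabla W=\operatorname{diag}(0,t\nabla^2F)$.

**Lemma 11** *There is $\rho=\rho(\delta)>0$ such that, for $\eta\le\rho$ and any set $A$ of admissible points, there is a smooth diffeomorphism $S$ of $\mathbb R^{1+n}$ with the following properties.*

*(a) The singular values of $\nabla S$ lie in $[e^{-\delta},e^\delta]$, and $S$ is the identity where $\operatorname{dist}(\cdot,A)>1/2$.*

*(b) On each ball $B(p,\rho)$ with $p\in A$, $S$ is the flow of $W$ at time $\pi/2$, and $\nabla S$ is $C$-Lipschitz.*

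*(c) Let $p=(t,y)\in A$, $a=|t|+|F(y)|$ and $\Gamma=\nabla^2F(y)+F(y)I_n$. The first coordinate $t'$ of $S(p)$ and the matrix $M=\nabla S(p)$ satisfy*
$$|t'|\le C|F(y)|+C\eta|t|,\qquad M^\top M=I+\mathcal L(\Gamma)+O(a^2),$$
*where*
$$\mathcal L(\Gamma)=2\int_0^{\pi/2}\bar t_s\,Q_s^\top\operatorname{diag}(0,\Gamma)\,Q_s\,ds.$$
*The scalars $\bar t_s=O(a)$ and the orthogonal matrices $Q_s$ depend only on $s$, $t$, $F(y)$ and $\nabla F(y)$.*

*Proof.* If $A$ is empty, take $S=\mathrm{id}$. Otherwise let $\Delta=\operatorname{dist}(\cdot,A)$. On $\{\Delta<1\}$, admissibility gives
$$\|W\|+\|\operatorname{sym}\nabla W\|\le C(\eta+\Delta),\qquad\|\nabla W\|+\|\nabla^2W\|\le C.\tag{12}$$

Let $0<\sigma<1/8$ and $2\rho_0=\sigma e^{-1/\sigma}$. Let $\chi(s)$ equal $1$ on $[0,2\rho_0]$, equal $0$ on $[\sigma,\infty)$, and be affine in $\log s$ in between. Then $|\chi'(s)|\le\sigma/s$. Mollifying $\chi\circ\Delta$ at radius $\rho_0/2$ gives a smooth function $\alpha$ with values in $[0,1]$. It equals $1$ near $\{\Delta\le\rho_0\}$, vanishes on $\{\Delta\ge2\sigma\}$, and satisfies $\|\nabla\alpha\|\le2\sigma/\Delta$ on $\{\Delta\ge\rho_0\}$.

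For $\eta\le\rho_0$, (12) yields $\|\operatorname{sym}\nabla(\alpha W)\|\le C\sigma$ everywhere. We fix $\sigma$ so that this is at most $\delta/2$. The field $\alpha W$ is smooth and globally Lipschitz. Its flow $S$ at time $\pi/2$ satisfies (a), since the logarithm of the length of a transported vector changes at rate at most $\delta/2$.

By (12) and Grönwall's lemma, a trajectory starting in $B(p,\rho)$ stays in $B(p,C\rho)$ when $\eta\le\rho$. Choose $\rho$ with $C\rho<\rho_0$. Then $\alpha=1$ along these trajectories, and the second bound in (12) controls the first two derivatives of the flow. This proves (b).

For (c), let $p_s=(t_s,y_s)$ be the trajectory of $p$. Since $\|W(p)\|\le2a$, we have $\|p_s-p\|=O(a)$. Put $f_s=F(y_s)$ and $\omega=\|\nabla F(y)\|$. Then $\dot t_s=-f_s$ and $\dot f_s=\omega^2t_s+O(a^2)$, so
$$t_s=\bar t_s+O(a^2),\qquad\bar t_s=t\cos(\omega s)-\omega^{-1}F(y)\sin(\omega s).$$
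The bound on $t'$ follows from $|\cos(\omega\pi/2)|\le2\eta$ and $a\le2\eta$.

Let $\Omega$ be the antisymmetric part of $\nabla W(p)$ and $Q_s=e^{s\Omega}$. Since $\nabla W(p_s)=\Omega+O(a)$, the Jacobian of the flow is $M_s=Q_s+O(a)$. Finally,
$$\frac d{ds}M_s^\top M_s=2t_s\,M_s^\top\operatorname{diag}(0,\nabla^2F(y_s))\,M_s,$$
with $\nabla^2F(y_s)=\Gamma+O(a)$ and $\|\Gamma\|\le C$. Integrating over $s$ proves (c). ∎

### E.3 Iteration and global distortion

Let $N=\lfloor\eta^4n/4\rfloor$ and let $F_1,\dots,F_N$ be independent copies of the field. Start from $\Psi_0=\mathrm{id}$ and $E_0=\mathbb R^{1+n}$. Given $\Psi_{j-1}$ and $E_{j-1}$, put $p_j=\theta^{-(j-1)}\Psi_{j-1}$, $P_{j-1}=\nabla\Psi_{j-1}$ and
$$E_j=\big\{x\in E_{j-1}:\ p_j(x)\text{ is admissible for }F_j,\ \ \|P_{j-1}(x)^\top P_{j-1}(x)-I\|\le\delta\big\}.$$
Let $S_j$ be the map of Lemma 11 for $F_j$ and $A_j=p_j(E_j)$. Set $\Psi_j=\theta^{j-1}S_j\circ p_j$. Then
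$$p_{j+1}=\theta^{-1}S_j\circ p_j,\qquad P_j=\nabla S_j(p_j)\,P_{j-1}.$$

We claim that, for $\theta$ small enough, the singular values of $P_N$ lie in $[1-3\delta,1+4\delta]$ at every point and for every realization of the fields.

Fix $x'$ and let $j$ be the last index with $\operatorname{dist}(p_j(x'),A_j)\le1/2$. If there is none, then $P_N(x')=I$. Otherwise $P_N(x')=P_j(x')$, and we pick $x\in E_j$ with $\|p_j(x)-p_j(x')\|\le1$. Each $S_i^{-1}$ is 2-Lipschitz, so
$$\|p_i(x)-p_i(x')\|\le(2\theta)^{j-i}\qquad\text{for }i<j.$$
Take $2\theta<\rho$. Since $x\in E_i$, Lemma 11(b) shows that $M_i=\nabla S_i(p_i(x))$ and $M_i'=\nabla S_i(p_i(x'))$ differ by at most $C(2\theta)^{j-i}$. Now
$$P_{j-1}(x')-P_{j-1}(x)=\sum_{i<j}M'_{j-1}\cdots M'_{i+1}\,(M_i'-M_i)\,P_{i-1}(x).$$
Each $M_l'$ and each $P_{i-1}(x)$ has norm at most 2. The sum therefore has norm at most $C\sum_{l\ge1}(4\theta)^l$, and we fix $\theta$ so that this is at most $\delta$.

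Since $x\in E_j$, the singular values of $P_{j-1}(x')$ then lie in $[1-2\delta,1+2\delta]$. Multiplying by $\nabla S_j(p_j(x'))$ and using Lemma 11(a) proves the claim.

### E.4 A fixed point is rarely stopped

Fix $x=(t,y)$ with $|t|\le\eta^2$. We show that, for some $c_1=c_1(\delta)>0$ and all large $n$,
$$\mathbb P\big(x\in E_N\text{ and }|(\Psi_N(x))_1|\le\theta^N\big)\ge1-e^{-c_1n}.\tag{13}$$
By Lemma 11(b), as long as $x\in E_j$, its position and Jacobian are those of the flows without cutoff. The event in (13) is thus jointly measurable in $x$ and the fields, whatever cutoffs were chosen.

For $j\le N+1$, let $(t_j,y_j)=p_j(x)$ if $x\in E_{j-1}$, and $(t_j,y_j)=(0,0)$ otherwise. This point depends only on $F_1,\dots,F_{j-1}$. By stationarity, the fields $F_j(y_j+\cdot)$ are independent copies of $F$. Write
$$f_j=F_j(y_j),\qquad\Gamma_j=\nabla^2F_j(y_j)+f_jI_n,\qquad a_j=|t_j|+|f_j|.$$

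**Positions.** Let $\mathcal A$ be the event that $\sum_jf_j^2\le\eta^4$ and that, for every $j\le N$, the gradient condition in (11) and the derivative bounds hold for $F_j$ at $y_j$.

The variable $n\sum_jf_j^2$ is chi-squared with $N$ degrees of freedom, and $\mathbb E[e^{\chi_N^2/4}]=2^{N/2}$. We also have $\mathbb P(|\chi_n^2/n-1|>\eta)\le2e^{-\eta^2n/8}$. Together with (10), this gives
$$\mathbb P(\mathcal A^c)\le e^{-\eta^4n/8}+N\big(2e^{-\eta^2n/8}+e^{-n}\big).\tag{14}$$

For $\eta$ small relative to $\theta$, Lemma 11(c) gives
$$|t_{j+1}|\le\tfrac12|t_j|+C\theta^{-1}|f_j|.$$
This also holds when $x\notin E_j$, since then $t_{j+1}=0$. Taking $\ell^2$ norms, we find on $\mathcal A$ that $(\sum_{j\le N+1}t_j^2)^{1/2}\le C\eta^2/\theta$, which is at most $\eta/2$ for small $\eta$. Hence, on $\mathcal A$, every $(t_j,y_j)$ with $j\le N$ is admissible for $F_j$, and
$$\sum_{j\le N}a_j^2\le\eta^2,\qquad|t_{N+1}|\le\eta.\tag{15}$$

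**Jacobians.** From now on, the matrices $P_j$ are evaluated at $x$. Let $H_j$ be the event that $x\in E_{j-1}$, that $\|P_{j-1}^\top P_{j-1}-I\|\le\delta$, and that $(t_j,y_j)$ satisfies (11) for $F_j$. With $\mathcal L_j$ given by the formulas of Lemma 11(c), define the symmetric matrix
$$G_j=\mathbf 1_{H_j}\,P_{j-1}^\top\mathcal L_j(\Gamma_j)P_{j-1}.$$

Condition on $F_1,\dots,F_{j-1}$, $f_j$ and $\nabla F_j(y_j)$. This fixes $a_j$ and everything in $G_j$ except $\Gamma_j$, which is independent of the conditioning. By (9), for a unit vector $v$, the variable $v^\top G_jv$ is conditionally centered Gaussian with variance at most $C_1a_j^2/n$. For every real $\lambda$, the sequence
$$\exp\Big(\lambda\sum_{i\le j}v^\top G_iv-\frac{C_1\lambda^2}{2n}\sum_{i\le j}a_i^2\Big)$$
is therefore a nonnegative supermartingale starting at 1. Such a process reaches a level $L$ with probability at most $1/L$. Taking $\lambda=\pm n\delta/(4C_1\eta^2)$ and using (15), we obtain
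$$\mathbb P\Big(\mathcal A\text{ and }\max_j\Big|\sum_{i\le j}v^\top G_iv\Big|\ge\frac\delta4\Big)\le2\exp\Big(-\frac{n\delta^2}{32C_1\eta^2}\Big).$$

The unit sphere of $\mathbb R^{1+n}$ has a $1/4$-net of at most $9^{n+1}$ points. The norm of a symmetric matrix $G$ is at most twice the maximum of $|v^\top Gv|$ over this net (Vershynin, 2018, Chapter 4). For $\eta$ small relative to $\delta$, a union bound shows that
$$\max_j\Big\|\sum_{i\le j}G_i\Big\|\le\delta/2\tag{16}$$
holds on $\mathcal A$, outside an event of probability $e^{-n}$.

Assume that $\mathcal A$ and (16) hold, and that $x\in E_{j-1}$. Then $H_i$ holds for all $i<j$, and Lemma 11(c) gives
$$P_{j-1}^\top P_{j-1}-I=\sum_{i<j}\big(G_i+O(a_i^2)\big).$$
The norm of this matrix is at most $\delta/2+C\eta^2\le\delta$. Since $p_j(x)$ is admissible, $x\in E_j$. By induction $x\in E_N$, and $(\Psi_N(x))_1=\theta^Nt_{N+1}$. With (14) and (15), this proves (13).

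### E.5 Choice of a realization

Let $R=\theta^{-N/2}$. Chebyshev's inequality gives $\mathbb P(|\mathbf Y_1|>\eta^2R)\le\eta^{-4}\theta^N$. By (13) and Fubini's theorem, some realization of the fields satisfies
$$\mathbb P\big(|(\Psi_N(\mathbf Y/R))_1|>\theta^N\big)\le\eta^{-4}\theta^N+e^{-c_1n}.$$
Set $\psi(x)=(1-3\delta)^{-1}R\,\Psi_N(x/R)$. This is a smooth diffeomorphism, and it belongs to $\mathcal D_K$ by Section E.3. Outside the event above, $|\psi_1(\mathbf Y)|\le2\theta^{N/2}$. Since $N=\lfloor\eta^4n/4\rfloor$, the proposition follows for $c$ small enough. ∎

## Appendix F. Proof of Proposition 10

**The function $\Lambda$.** Fix a large integer $q$. We define 1-periodic integer-valued functions $T_j$, constant on the 4-adic intervals of length $4^{-j}$, starting from $T_0=0$. An interval on which $|T_j|=q$ is *stopped*, and there we set $T_{j+1}=T_j$. On any other interval, we obtain $T_{j+1}$ by adding $0,1,-1,0$ on its four quarters.

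We have $|T_j|\le q$. The values of $T_j$ on adjacent intervals differ by at most 2, by induction, because the outer quarters keep their values. From any state, $q$ consecutive steps away from zero suffice to stop. So the unstopped part of $[0,1]$ at generation $j$ has measure at most $(1-4^{-q})^{\lfloor j/q\rfloor}$.

Let $\Lambda_j(x)=q^{-1}\int_0^xT_j$. Then $|\Lambda_{j+1}-\Lambda_j|\le4^{-j-1}/q$, so $\Lambda_j$ converges uniformly to a 1-periodic, 1-Lipschitz function $\Lambda$. On every stopped interval, $\Lambda$ is affine with slope $\pm1$. We claim that
$$\text{on every interval of length }L,\ \Lambda\text{ is within }4L/q\text{ of an affine function.}\tag{17}$$
If $L\le1$, choose $j$ with $4^{-j-1}<L\le4^{-j}$. The interval is covered by two adjacent intervals of generation $j$, so $\Lambda_j$ is within $2L/q$ of an affine function on it. Moreover $|\Lambda-\Lambda_j|\le4^{-j}/(3q)\le4L/(3q)$. If $L>1$, use $|\Lambda|\le1/(3q)$.

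**The set $I_r$.** Let $j=\lfloor\log_{16}(1/r)\rfloor$. Let $I_r$ be the set of $x$ such that $[x-2r,x+2r]$ lies in the interior of a stopped interval of generation $j$. Its complement in $[0,1]$ has measure at most
$$(1-4^{-q})^{\lfloor j/q\rfloor}+4r\,4^j\le Cr^\kappa,$$
where $C$ and $\kappa$ depend only on $q$. This proves (i).

**The map $\Phi$.** Let $\zeta$ be a fixed smooth, even probability density supported in $[-1,1]$. For $\ell>0$, put
$$h(x,\ell)=\int\Lambda(x')\,\ell^{-1}\zeta\big((x'-x)/\ell\big)\,dx'.$$
This averaging reproduces affine functions. Subtracting the approximant (17) on $[x-\ell,x+\ell]$ and differentiating the kernel gives
$$|\partial_\ell h|+\ell|\partial_x^2h|+\ell|\partial_x\partial_\ell h|=O(1/q),$$
with a constant depending only on $\zeta$.

Define the smooth functions $H(x,w)=a\,h(x,\sqrt{w^2+r^2})$ and $s=\partial_xH$. Then $|s|\le a$ and $|\partial_wH|+|w|\|\nabla s\|=O(1/q)$, uniformly in $r$. Set
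$$\Phi(x,w)=\big(H+(s^2-D)w,\ \ x+sw\big).$$
Its Jacobian is
$$\nabla\Phi=A(s)+O(1/q),\qquad A(s)=\begin{pmatrix}s&s^2-D\\1&s\end{pmatrix}.$$

The singular values $\sigma_1,\sigma_2$ of $A(s)$ satisfy $\sigma_1\sigma_2=\det A(s)=D$. Writing $\|\cdot\|_F$ for the Frobenius norm, we also have
$$(\sigma_1^2-1)(\sigma_2^2-1)=D^2+1-\|A(s)\|_F^2=s^2(a^2-s^2)\ge0.$$
Since $D>1$, both singular values are at least 1, and hence at most $D$. For $q$ large in terms of $\delta$, the singular values of $\nabla\Phi$ therefore lie in $[1-\delta,D+\delta]$. By Hadamard's global inverse theorem, a $\mathcal C^1$ map of $\mathbb R^2$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. This applies to $\Phi$.

Finally, on $I_r\times(-r,r)$ we have $\sqrt{w^2+r^2}<2r$, so the average only involves an affine piece of $\Lambda$. There $H=a\Lambda(x)$, $s=a\Lambda'(x)$ and $s^2-D=D-2$, which gives the formula in (ii). ∎
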